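# Non-Replacement Function Space Sampling with a Likelihood-Fitted Matérn Prior Converges on Every Continuous Objective Exactly When ν > d/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is usually run with a Gaussian process (GP) whose hyperparameters are refitted as data arrive. Its guarantees usually require the objective to lie in the reproducing kernel Hilbert space (RKHS) of the prior. We remove this requirement for the analytical form of Non-Replacement Function Space Sampling (NRFS). Consider a Matérn-$\nu$ prior on $[0,1]^d$ with maximum likelihood amplitude and arbitrary data-dependent lengthscales in a compact range. We prove that NRFS converges on every continuous objective if and only if $\nu>d/2$. No forced exploration or nugget is used. With a maximum likelihood amplitude, Expected Improvement is known to fail even on smooth objectives. We also determine the worst-case regret exponent of NRFS on RKHS balls and on Hölder-type classes. For Lipschitz objectives and $\nu\ge1$, it is $(2\nu-d)/(2d(2\nu-1))$. A more slowly shrinking amplitude extends the guarantee to every smoothness and dimension.

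## 1 Introduction

BO searches for the minimum of a costly function by fitting a surrogate and querying the point preferred by an acquisition function. Expected Improvement (EI; Jones et al., 1998) and confidence bound rules explore only as far as the surrogate admits uncertainty. An overconfident surrogate can therefore leave the optimizer unvisited forever.

Anonymous (2026) introduced NRFS, whose analytical form ranks a candidate by its expected value conditional on beating the incumbent. The abstract of that paper announces convergence for all Lipschitz objectives. Its Theorem 1 is narrower: it assumes that the objective is in the RKHS, its proof uses bounded hyperparameters, and it gives no rate. Both restrictions matter. A Lipschitz function need not be in the RKHS, and the maximum likelihood amplitude can tend to zero or to infinity.

We strengthen that theorem in three ways.

1. **Arbitrary continuous objectives.** With a likelihood-fitted Matérn amplitude and $\nu>d/2$, NRFS converges on every continuous objective, with explicit rates (Theorem 1).
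2. **The original setting.** With bounded hyperparameters, we give a finite-sample bound for every continuous kernel, and convergence on a space strictly larger than the Matérn RKHS (Theorem 2).
3. **Sharpness.** The threshold and every exponent in Theorem 1 are exact (Theorem 3).

Section 2 fixes the setting and reviews earlier guarantees. Section 3 states the convergence results and their supporting lemmas, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Background

Let $\mathcal X\subset\mathbb R^d$ be an infinite compact set. Let $f:\mathcal X\to\mathbb R$ be continuous, with minimum value $Y^*$. Evaluations are exact and start from fixed distinct points $x_1,\dots,x_{n_0}$. Write
$$X_n=\{x_1,\dots,x_n\},\qquad Y_n^*=\min_{i\le n}f(x_i),\qquad r_n=Y_n^*-Y^*,\qquad h_n=\max_{x\in\mathcal X}\operatorname{dist}(x,X_n).$$
Thus $r_n$ is the simple regret and $h_n$ is the fill distance.

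For a zero-mean GP with kernel $k$ observed on a finite set $Z$, the posterior mean is the interpolant of least RKHS norm. The posterior standard deviation is
$$P_Z(x)=\sup\{g(x):\|g\|_k\le1,\ g|_Z=0\}.\tag{1}$$
If $f$ is in the RKHS, the posterior mean is an orthogonal projection of $f$, and its error at $x$ is at most $\|f\|_kP_Z(x)$ (Wendland, 2005). Define
$$\omega_m(k)=\sup_{z_1,\dots,z_m\in\mathcal X}\ \min_{i\le m}P_{\{z_1,\dots,z_{i-1}\}}(z_i).$$
For continuous $k$ we have $\omega_m(k)\to0$, because every long sequence in $\mathcal X$ contains two close points.

Fix $\nu>0$ and put $\tau=\nu+d/2$. The Matérn kernel $k_\theta$ satisfies $k_\theta(x,x)=1$ and has spectral density
$$\hat k_\theta(\xi)=c_{\nu,d}\,\theta_1\cdots\theta_d\Big(2\nu+\sum_j\theta_j^2\xi_j^2\Big)^{-\tau},\qquad\theta\in\Theta=[\ell_-,\ell_+]^d,$$
where $0<\ell_-<\ell_+$. Its RKHS norm $\|\cdot\|_\theta$ is equivalent to the norm of $H^\tau(\mathbb R^d)$, uniformly over $\Theta$.

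The positive constants $c,C$ may depend on $\mathcal X$, the initial design and the fixed parameters of each statement. They never depend on the iteration or on the lengthscales chosen.

**Related work.** For a fixed prior of finite smoothness, Vazquez & Bect (2010) proved that EI converges on the RKHS. Bull (2011) identified the Matérn minimax rate $T^{-\nu/d}$. Vazquez & Petit (2026) showed that fixed-prior EI attains this rate. Iwazaki (2025) obtained it up to logarithms for GP-UCB with a known norm bound.

Outside the RKHS, Locatelli (1997) proved convergence of EI on continuous functions for the one-dimensional Wiener prior, while Yarotsky (2013) found smooth counterexamples for the Gaussian kernel. Other guarantees impose exploration. Gutmann (2001) requires sufficiently ambitious target values, and Wynne et al. (2021) restrict queries to points of large variance. Dondjio & Karvonen (2026) derive regional allocation rules for rough objectives.

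The closest results concern estimated amplitudes. Extending an example of Locatelli, Bull (2011, Theorem 3) showed that EI with the maximum likelihood amplitude can fail on a smooth objective, for every finite $\nu$. His model also includes an unknown constant mean. He restored convergence on the RKHS by multiplying the variance estimate by $n$. Chen et al. (2019) obtain RKHS convergence with a hierarchical prior that depends on the sample size. Wang (2026) gives almost-sure and Bayesian guarantees for GP-UCB with estimated covariance parameters.

## 3 NRFS with Fitted Hyperparameters

### 3.1 Conditional improvement

Let $\mu_n,\sigma_n$ be the posterior mean and standard deviation, and let $\varphi,\Phi$ be the standard normal density and distribution function. Analytical NRFS minimizes
$$\alpha_n=\mu_n-\sigma_n\frac{\varphi(z_n)}{\Phi(z_n)},\qquad z_n=\frac{Y_n^*-\mu_n}{\sigma_n}.$$
Equivalently, $x_{n+1}$ is any maximizer of
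$$a_n=Y_n^*-\alpha_n=\Psi(Y_n^*-\mu_n,\sigma_n),\qquad\Psi(u,v)=u+v\frac{\varphi(u/v)}{\Phi(u/v)},$$
where $\Psi(u,0)=u_+=\max(u,0)$. Put $\lambda_n=\max_{\mathcal X}a_n$. For a strictly positive definite kernel, $a_n$ vanishes exactly on $X_n$, so the queries are distinct.

### 3.2 Amplitude estimation

Let $y=(f(x_i))_{i\le n}$, let $K_\theta$ be the Matérn Gram matrix on $X_n$, and put $N_{n,\theta}^2=y^\top K_\theta^{-1}y$. This is the squared norm of the posterior mean $\mu_{n,\theta}$.

At step $n$, **any** $\theta_n\in\Theta$ may be selected, for instance by maximum likelihood. Abbreviate $N_n=N_{n,\theta_n}$, and let $P_n$ be (1) for $k_{\theta_n}$ and $Z=X_n$. The covariance used is $A_n^2k_{\theta_n}$, so $\sigma_n=A_nP_n$. We study
$$A_n^2=n^{-\gamma}N_n^2,\qquad0\le\gamma\le1.\tag{2}$$
The choice $\gamma=1$ is maximum likelihood, and $\gamma=0$ is Bull's inflated estimate. While all observations are zero, we set $A_n=1$.

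The reproducing property, (1) and norm equivalence give
$$\max_{i\le n}|f(x_i)|\le\|\mu_n\|_\infty\le N_n,\qquad\mu_n-Y_n^*\le2N_n,\qquad N_n\le CN_{n+1}.\tag{3}$$
Changing $\theta$ changes $N_{n,\theta}$ and $P_Z$ by at most a constant factor.

### 3.3 Theoretical analysis and convergence rates

Call $f$ *$L$-normalized* if $\max_{i\le n_0}|f(x_i)|\ge1$ and $\|f\|_\infty\le L$. Rule (2) is scale equivariant, so $L$ bounds the size of $f$ relative to the initial observations. We use two classes of $L$-normalized continuous functions:

- $\mathcal F_s(L)$ contains those with a minimizer $x^*$ such that $f(x)-Y^*\le L\|x-x^*\|^s$ for all $x$. For $s\le1$, this covers Hölder functions of order $s$.
- $\mathcal B(L)$ contains those with an extension of $H^\tau(\mathbb R^d)$ norm at most $L$.

Set
$$\Lambda_T=1+T^{(\gamma-1)/2}(\log T)^{d+1/2},\qquad\varepsilon_T=\Lambda_T\,T^{\gamma/2-\nu/d}.$$
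The factor $\Lambda_T$ is bounded for $\gamma<1$ and polylogarithmic for $\gamma=1$.

**Theorem 1.** *Run NRFS with a Matérn kernel, amplitude (2) and arbitrary $\theta_n\in\Theta$. Assume $\nu>\gamma d/2$.*

*(a) For every continuous $f$, we have $h_T=O(\varepsilon_T^{1/(2\nu)})$, with a constant that may depend on the run. In particular, $r_T\to0$.*

*(b) If $\mathcal X=[0,1]^d$ and $0<s\le\nu$, then $r_T\le C\varepsilon_T^{s/(2\nu-s)}$ uniformly over $\mathcal F_s(L)$.*

*(c) If $\mathcal X=[0,1]^d$, then $r_T\le C\varepsilon_T$ uniformly over $\mathcal B(L)$.*

The next theorem treats bounded hyperparameters, as in the original analysis.

**Theorem 2.** *(a) Let step $n$ use a continuous, strictly positive definite covariance $k_n$. Suppose that $\|f\|_{k_n}\le B$ and that $\bar k-k_n$ is positive semidefinite for all $n$, where $\bar k$ is a continuous kernel. Then, for all $m\ge1$,*
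$$r_{n_0+3m}\le3(B+2)^3\,\omega_m(\bar k).$$

*(b) Use a Matérn kernel with arbitrary $\theta_n\in\Theta$ and amplitudes in a compact subset of $(0,\infty)$. If $f$ extends to $H^{\tau-\beta}(\mathbb R^d)$ for some $0\le\beta<\min(\nu,1)/2$, then $h_T\to0$ and $r_T\to0$.*

Taking $k_n=\bar k$ in (a) gives a quantitative form of Theorem 1 of Anonymous (2026). Comparing spectral densities shows that a suitable $\bar k$ also exists for Matérn and Gaussian kernels with hyperparameters in compact ranges. By Lemma 2(c) below, the bound is $O(T^{-\nu/d})$ for Matérn kernels. For Gaussian kernels it decays faster than every power, since they are dominated by a multiple of each Matérn kernel.

The proofs rest on five lemmas. The first shows that an unpromising candidate is penalized only polynomially in its standardized gap. Under EI the penalty is Gaussian.

**Lemma 1.** *For $v>0$, we have $u_+\le\Psi(u,v)\le u_++v$. If $b\ge0$ and $u\ge-b$, then $\Psi(u,v)\ge v^2/(b+3v)$. If $u<0$, then $\Psi(u,v)\le v^2/|u|$.*

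The second collects known kinds of Matérn estimates. Fix a sufficiently large integer $m_0=m_0(d,\nu)\ge3$. A closed axis-parallel cube is *filled* by $Z$ if each of its $m_0^d$ congruent closed subcubes meets $Z$. Let $|\cdot|_{\tau,Q}$ be the Sobolev–Slobodeckij seminorm of order $\tau$ on $Q$. Fix $0<\kappa<\min(\nu,1)$.

**Lemma 2.** *The following hold uniformly over $\theta\in\Theta$.*

*(a) For $x\in\mathcal X$ and nonempty finite $Z\subset\mathcal X$,*
$$c\operatorname{dist}(x,Z)^\nu\le P_Z(x)\le C\operatorname{dist}(x,Z)^\kappa.$$
*In particular, an unfilled cube in $\mathcal X$ of side $R$ contains a point where $P_Z\ge cR^\nu$.*

*(b) If $Q$ is filled and has side $R$, then every $g\in H^\tau(Q)$ satisfies*
$$\|g\|_{L^\infty(Q)}\le2\max_{Z\cap Q}|g|+CR^\nu|g|_{\tau,Q}.$$

*(c) $\omega_m(k_\theta)\le Cm^{-\nu/d}$.*

The third bounds the acquisition value using two consecutive queries. It needs no regularity of $f$.

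**Lemma 3.** *Let $e_t(x)=|f(x)-\mu_t(x)|+\sigma_t(x)$. Then, for $t\ge n_0$,*
$$\lambda_{t+1}\le e_t(x_{t+1})+e_t(x_{t+2})+e_{t+1}(x_{t+2}).$$

For fixed $\theta$, the increments of $N_{n,\theta}^2$ are the squared standardized prediction errors. This decomposition is familiar from work on amplitude estimation (Xu & Stein, 2017; see also Karvonen et al., 2020). The increments no longer telescope when $\theta$ changes. The fourth lemma shows that even the worst lengthscale at every step costs only logarithms.

**Lemma 4.** *Put $N_{0,\theta}=0$, $E_i=\max_{\theta\in\Theta}(N_{i,\theta}^2-N_{i-1,\theta}^2)$ and $S_n=\sum_{i\le n}E_i$. For any distinct points and any observed values,*
$$N_n^2\le S_n\le C(\log2n)^{2d}N_n^2.$$

Together these yield a step at which no candidate has a large acquisition value.

**Lemma 5.** *Under (2), there are $C,T_0$ with the following property. If $f$ is $L$-normalized, $T\ge T_0$ and $h_T\ge T^{-1/d}/2$, then some $t\in[T/2,T]$ satisfies*
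$$\lambda_t\le CA_t\Lambda_TT^{-\nu/d}.$$

By Lemma 1, a fixed unvisited ball keeps an acquisition value of at least $cA_tt^{-\gamma/2}$. This contradicts Lemma 5 when $\nu>\gamma d/2$. The amplitude cancels in the comparison, so no bound on the RKHS norm of $f$ is needed.

To our knowledge, Theorem 1 is the first guarantee on all continuous objectives for a GP acquisition rule with maximum likelihood amplitude and no added exploration. Its rates describe NRFS and are generally slower than the minimax rates over all algorithms.

## 4 Search Behavior and Lower Bounds

A region where $f$ equals the incumbent can absorb most of the queries, while a well stays hidden inside a higher plateau. This is the shape of Bull's counterexample for EI. For NRFS, we count the queries that reach the plateau and obtain matching bounds.

**Theorem 3.** *Let $\mathcal X=[0,1]^d$ and use (2). Fix any initial design and any deterministic rules for choosing $\theta_n\in\Theta$ and breaking ties from the observed data.*

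*(a) If $\nu\le\gamma d/2$, some $f\in C^\infty$ has $r_T=1$ for all $T\ge n_0$.*

*(b) If $\nu>\gamma d/2$, put $\bar\varepsilon_T=T^{\gamma/2-\nu/d}$. Some $f\in C^\infty$ has $h_T\ge c\bar\varepsilon_T^{1/(2\nu)}$ for all $T\ge n_0$. Moreover, for $0<s\le\nu$, all sufficiently large fixed $L$, and all $T\ge n_0$,*
$$\sup_{f\in\mathcal F_s(L)}r_T\ge c\,\bar\varepsilon_T^{s/(2\nu-s)},\qquad\sup_{f\in\mathcal B(L)}r_T\ge c\,\bar\varepsilon_T.$$
*For $s=1$, the first bound is attained by $L$-Lipschitz functions.*

The upper and lower bounds agree up to constants for $\gamma<1$, and up to logarithms for $\gamma=1$. For example, with the Matérn-5/2 kernel and maximum likelihood, NRFS converges on every continuous objective exactly when $d\le4$. Its worst-case regret on normalized Lipschitz objectives is then $T^{-(5-d)/(8d)}$, up to logarithms. In higher dimensions, any $\gamma<5/d$ restores convergence.

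## 5 Conclusion & Future Research

For likelihood-fitted Matérn priors, the claim that NRFS converges on every Lipschitz objective is true when $\nu>d/2$, and continuity alone then suffices. When $\nu\le d/2$, it fails even for smooth objectives. Our analysis covers the analytical acquisition, maximized exactly, with a zero prior mean. It leaves open the Monte Carlo version of NRFS, the Gaussian kernel outside its RKHS, and the logarithmic gap at $\gamma=1$.

## References

Anonymous. Non-replacement function space sampling for Bayesian optimization. Submission to ICLR 2027, 2026.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

Z. Chen, S. Mak, and C. F. J. Wu. A hierarchical expected improvement method for Bayesian optimization. arXiv:1911.07285, 2019.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

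O. Dondjio and T. Karvonen. Bayesian optimization for inhomogeneous functions via locally adaptive kernels. arXiv:2611.30653, 2026.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

H.-M. Gutmann. A radial basis function method for global optimization. *J. Global Optim.*, 19, 2001.

S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.

D. R. Jones, M. Schonlau, and W. J. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 13, 1998.

T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates, and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA JUQ*, 8, 2020.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.

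M. Locatelli. Bayesian algorithms for one-dimensional global optimization. *J. Global Optim.*, 10, 1997.

F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24, 2006.

E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference*, 140, 2010.

E. Vazquez and S. Petit. Preprint on the simple regret of fixed-prior expected improvement, 2026. Result as reported in arXiv:2610.19925.

H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

T. Wenzel, G. Santin, and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. *Constr. Approx.*, 57, 2023.

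G. Wynne, F.-X. Briol, and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *JMLR*, 22, 2021.

W. Xu and M. L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA JUQ*, 5, 2017.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 56, 2013.

## A Appendix

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. Put $\chi_{z,\rho}=\chi((\cdot-z)/\rho)$. Scaling the Fourier transform gives
$$\|\chi_{z,\rho}\|_{H^\tau}\le C\rho^{-\nu},\qquad0<\rho\le\max(1,\operatorname{diam}\mathcal X).\tag{4}$$

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

Let $W$ have density proportional to $e^{zx-x^2/2}$ on $x>0$, and put $w(z)=\mathbb EW$. Then $\Psi(u,v)=v\,w(u/v)$, $w(z)\ge z_+$ and $w'(z)=\operatorname{Var}W>0$. Integration by parts gives
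$$\mathbb EW^2=1+zw,\qquad\mathbb EW^3=2w+z\,\mathbb EW^2.$$
From $w^2\le1+zw$ we get $w\le z_++1$, and also $w\le1/|z|$ when $z<0$.

At $z=-x\le0$, positivity of $\mathbb EW^3$ gives $w(-x)\ge x/(x^2+2)$. For $x\ge1$ this is at least $1/(x+2)$. For $0\le x\le1$, monotonicity gives $w(-x)\ge w(-1)\ge1/3$. Hence $w(-x)\ge1/(x+3)$ for all $x\ge0$. Take $x=b/v$ and use monotonicity once more. ∎

#### A.1.2 Proof of Lemma 2

(a) For the lower bound, use (1) and (4) with $z=x$ and $\rho=\operatorname{dist}(x,Z)$. The upper bound follows from (1) and the Sobolev embedding
$$|g(x)-g(x')|\le C\|g\|_\theta\|x-x'\|^\kappa.\tag{5}$$
In an unfilled cube, the center of an empty subcube is at distance at least $R/(2m_0)$ from $Z$.

(b) First let $Q$ be the unit cube. By equivalence of norms in finite dimension, we can choose $m_0$ so that every polynomial $p$ of degree at most $\lceil\tau\rceil-1$ varies by at most $\|p\|_{L^\infty(Q)}/2$ on each subcube. Then $\|p\|_{L^\infty(Q)}\le2\max_{Z\cap Q}|p|$.

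The Bramble–Hilbert lemma, valid also for fractional orders (Dupont & Scott, 1980), provides such a polynomial with $\|g-p\|_{H^\tau(Q)}\le C|g|_{\tau,Q}$. Since $\tau>d/2$, the same bound holds in $L^\infty(Q)$. The triangle inequality proves the claim. Rescaling gives the factor $R^{\tau-d/2}=R^\nu$.

(c) This determinant argument follows the approach of DeVore et al. (2013) and Wenzel et al. (2023).

For $J\ge m_0^d$, tile a cube containing $\mathcal X$ by cubes of side at most $CJ^{-1/d}$, all filled by a grid $Z$ of at most $J$ points. By (b) and (1), $P_Z\le CJ^{-\nu/d}$ on $\mathcal X$.

Let $K$ be the Gram matrix of $z_1,\dots,z_m$, with eigenvalues $\zeta_1\ge\zeta_2\ge\cdots$. Conditioning on $Z$ writes $K$ as a matrix of rank at most $J$ plus a positive semidefinite matrix of trace at most $CmJ^{-2\nu/d}$. Hence $\zeta_{2J}\le CmJ^{-1-2\nu/d}$ whenever $2J\le m$. Together with $\zeta_1\le m$, this gives $\zeta_j\le Cmj^{-1-2\nu/d}$ for all $j$. Using $m!\ge(m/e)^m$,
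$$\prod_{i\le m}P_{\{z_1,\dots,z_{i-1}\}}(z_i)^2=\det K\le(Cm)^m(m!)^{-1-2\nu/d}\le(C'm^{-2\nu/d})^m.$$
The smallest factor is at most the geometric mean. ∎

#### A.1.3 Proof of Lemma 3

The upper bound of Lemma 1, applied at the maximizer $x_{t+1}$, gives
$$\lambda_t\le Y_t^*-Y_{t+1}^*+e_t(x_{t+1}).\tag{6}$$
The lower bound, applied at $x_{t+2}$, gives $Y_t^*-f(x_{t+2})\le\lambda_t+e_t(x_{t+2})$. Combining the two and taking positive parts,
$$Y_{t+1}^*-Y_{t+2}^*=(Y_{t+1}^*-f(x_{t+2}))_+\le e_t(x_{t+1})+e_t(x_{t+2}).$$
Insert this into (6) at time $t+1$. ∎

We will use Lemma 3 with the following count. For any fixed kernel $\bar k$, with standard deviations $\bar P$,
$$\#\big\{t:\max\big(\bar P_{X_t}(x_{t+1}),\bar P_{X_t}(x_{t+2})\big)>\omega_m(\bar k)\big\}<3m.\tag{7}$$
Indeed, removing observations cannot decrease $\bar P$. So $m$ indices with $\bar P_{X_t}(x_{t+1})>\omega_m$ would give a subsequence contradicting the definition of $\omega_m$. For $x_{t+2}$, apply the same argument separately to even and odd $t$.

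#### A.1.4 Proof of Lemma 4

The lower bound follows by telescoping at $\theta=\theta_n$.

For the upper bound, let $K_\theta=\Gamma\Gamma^\top$ be the Cholesky factorization, which is smooth in $\theta$, and put $\eta=\Gamma^{-1}y$. Since $\Gamma$ is lower triangular, $N_{i,\theta}^2=\sum_{j\le i}\eta_j^2$. Thus $E_i=\max_\Theta\eta_i^2$.

For $I\subset\{1,\dots,d\}$, put $\partial_I=\prod_{j\in I}\partial_{\theta_j}$ and $M_I=\Gamma^{-1}(\partial_IK_\theta)\Gamma^{-\top}$. Direct differentiation gives $|\partial_I\hat k_\theta|\le C\hat k_\theta$. Since
$$v^\top K_\theta v=\int\Big|\sum_jv_je^{\mathrm i\xi\cdot x_j}\Big|^2\hat k_\theta(\xi)\,d\xi,$$
it follows that $\|M_I\|\le C$ in operator norm, whatever the design.

Let $\mathcal T(M)$ be the strictly lower triangular part of $M$ plus half its diagonal. We use the classical bound $\|\mathcal T(M)\|\le C\log(2n)\|M\|$ (Kwapień & Pełczyński, 1970). To verify it, bisect the index set recursively. Each of the $\lceil\log_2n\rceil$ levels contributes blocks of $M$ with disjoint rows and disjoint columns, hence a matrix of norm at most $\|M\|$.

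The matrix $G_j=\Gamma^{-1}\partial_j\Gamma$ is lower triangular and satisfies $G_j+G_j^\top=M_{\{j\}}$. Therefore, for $j\notin I$,
$$G_j=\mathcal T(M_{\{j\}}),\qquad\partial_j\eta=-G_j\eta,\qquad\partial_jM_I=M_{I\cup\{j\}}-G_jM_I-M_IG_j^\top.$$
Each differentiation adds at most one application of $\mathcal T$ to any term. By induction, $\partial_I\eta=\Pi_I\eta$, where $\Pi_I$ is a sum of boundedly many terms. Each term is built from boundedly many matrices $M_{I'}$ using products, transposes and at most $|I|$ applications of $\mathcal T$. Hence
$$\|\partial_I\eta\|\le C(\log2n)^{|I|}\|\eta\|\le C(\log2n)^dN_n.$$

Finally, apply the one-dimensional inequality $\max u^2\le C\int(u^2+u'^2)$ in each coordinate. This gives $E_i\le C\sum_I\int_\Theta(\partial_I\eta_i)^2\,d\theta$. Summing over $i$ completes the proof. ∎

#### A.1.5 Proof of Lemma 5

We first record two bounds on $\lambda_t$. Suppose a point $z\in\mathcal X$ has $P_t(z)\ge p>0$ and $\mu_t(z)-Y_t^*\le bN_t$, with $b\ge0$. Lemma 1 and $A_t=t^{-\gamma/2}N_t\le N_t$ give
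$$\lambda_t\ge\frac{A_t^2p^2}{bN_t+3A_tp}\ge A_tt^{-\gamma/2}\frac{p^2}{b+3p}.\tag{8}$$
By (3), $b=2$ is always allowed.

Next, let $\delta_t=\operatorname{dist}(x_{t+1},X_t)$. Since $\mu_t\ge Y_t^*$ on $X_t$, Lemma 1, Lemma 2(a) and (5) give
$$\lambda_t\le C(N_t+A_t)\delta_t^\kappa.\tag{9}$$
This bound holds for any amplitude.

*Step 1: the norm grows at most polynomially.* For $n_0\le t<T$ we have $h_t\ge T^{-1/d}/2$. So (8) applies with $b=2$ and $p=cT^{-\nu/d}$, and yields $\lambda_t\ge cN_tT^{-1-2\nu/d}$. Comparing with (9) cancels $N_t$ and leaves $\delta_t^\kappa\ge cT^{-1-2\nu/d}$.

The points of $X_T$ are therefore $q$-separated for some $q\in[cT^{-C},1]$. The function $\sum_{i\le T}f(x_i)\chi_{x_i,q}$ interpolates the data, so $N_T\le CLTq^{-\nu}$ by (4). Since $S_{n_0}\ge1$, Lemma 4 gives
$$\sum_{i=n_0+1}^T\frac{E_i}{S_i}\le\sum_{i=n_0+1}^T\log\frac{S_i}{S_{i-1}}\le C_1\log T.\tag{10}$$

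*Step 2: choice of a step.* By (10), at most $T/20$ indices $i\in(n_0,T]$ have $E_i/S_i>20C_1(\log T)/T$. Discard every $t$ for which $t+1$ or $t+2$ is such an index. Also discard the indices counted in (7), with $m=\lfloor T/30\rfloor$ and $\bar k=k_\theta$ for one fixed $\theta\in\Theta$.

At most $T/5$ indices are discarded, so for large $T$ some $t\in[T/2,T-2]$ remains. By Lemma 2(c),
$$P_t(x_{t+1}),\ P_t(x_{t+2}),\ P_{t+1}(x_{t+2})\le CT^{-\nu/d}.\tag{11}$$
For large $T$ we have $20C_1(\log T)/T\le1/2$, and thus $S_{t+2}\le2S_{t+1}\le4S_t$. By Lemma 4,
$$D^2:=E_{t+1}+E_{t+2}\le CS_t\frac{\log T}{T}\le CN_t^2\frac{(\log T)^{2d+1}}{T}\le CA_t^2\Lambda_T^2.$$

*Step 3: the prediction errors.* For $j\in\{t,t+1\}$, the function $\mu_{t+2,\theta_j}-\mu_j$ vanishes on $X_j$, so it is orthogonal to $\mu_j$. Its squared $\theta_j$-norm is therefore $N_{t+2,\theta_j}^2-N_{j,\theta_j}^2\le D^2$. It equals $f-\mu_j$ on $X_{t+2}$. By (1),
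$$e_j(x)\le(D+A_j)P_j(x)\qquad(x\in X_{t+2}).$$
By (3), $A_t\le CA_{t+1}$. Lemma 3 and (11) now give $\lambda_{t+1}\le CA_{t+1}\Lambda_TT^{-\nu/d}$. So $t+1$ is the required index. ∎

### A.2 Proof of Theorem 1

It suffices to treat large $T$. At the index $t$ supplied by Lemma 5, every pair $(p,b)$ allowed in (8) satisfies
$$\frac{p^2}{b+3p}\le C\varepsilon_T.\tag{12}$$

**(a)** Note that $T^{-1/d}\le\varepsilon_T^{1/(2\nu)}$.

Suppose first that every observation of the run is zero. Then $a_t=\sqrt{2/\pi}\,P_t$, so $P_t(x_{t+1})\ge ch_T^\nu$ for $n_0\le t<T$. Lemma 2(c) gives $h_T=O(T^{-1/d})$.

Otherwise, enlarge the initial design to include a nonzero observation. Multiply $f$ by a positive constant so that it is $L$-normalized for some $L$. With the same $\theta_n$, the queries still form an NRFS run. If $h_T<T^{-1/d}/2$, there is nothing to prove. If not, (12) applies with $b=2$ and $p=ch_T^\nu\le1$, and gives $h_T^{2\nu}\le C\varepsilon_T$.

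Since $\varepsilon_T\to0$, continuity of $f$ gives $r_T\to0$.

**(b)** On the unit cube, comparing volumes gives $h_T\ge T^{-1/d}/2$, so Lemma 5 applies. Take nested dyadic cubes $\mathcal X=Q_0\supset Q_1\supset\cdots$ containing $x^*$. Let $Q_j$ be the first that is not filled by $X_t$, and put $R=2^{-j}$. Such a cube exists because a filled cube contains at least two points of $X_t$. Choose $z\in Q_j$ with $P_t(z)\ge p=cR^\nu$.

If $j=0$, then (12) with $b=2$ gives $\varepsilon_T\ge c$, and the claim follows from $r_T\le2L$.

If $j\ge1$, then $Q_{j-1}$ is filled, and $0\le f-Y^*\le CR^s$ on it. In particular, $r_T\le CR^s$. Applying Lemma 2(b) to $\mu_t-Y^*$ gives
$$\mu_t(z)-Y_t^*\le\mu_t(z)-Y^*\le CR^s+CR^\nu N_t\le CR^sN_t,$$
because $s\le\nu$ and $N_t\ge1$. So (12) holds with $b=CR^s$, which gives $R^{2\nu-s}\le C\varepsilon_T$. The claim follows.

**(c)** Let $x^*$ be a minimizer and put $p=P_t(x^*)$. If $p=0$, then $x^*\in X_t$ and $r_T=0$. Otherwise $|\mu_t(x^*)-Y^*|\le Cp$. Since $N_t\ge1$, (12) holds with $b=Cp$, so $p\le C\varepsilon_T$.

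Also $A_t\le N_t\le C$, so Lemma 5 gives $\lambda_t\le C\varepsilon_T$. By Lemma 1,
$$r_T\le r_t\le Y_t^*-\mu_t(x^*)+Cp\le\lambda_t+Cp\le C\varepsilon_T.\qquad∎$$

### A.3 Proof of Theorem 2

**(a)** Let $x^*$ be a minimizer and put $v=\sigma_t(x^*)$. Then $Y_t^*-\mu_t(x^*)\ge r_t-Bv\ge-Bv$. Lemma 1 gives both $\lambda_t\ge r_t-Bv$ and $\lambda_t\ge v/(B+3)$. Hence $r_t\le(B+2)^2\lambda_t$.

The posterior variance is the least variance of a linear prediction error, so it is monotone in the kernel. Thus $e_t\le(B+1)\bar P_{X_t}$. By (7) and Lemma 3, some $t\in[n_0,n_0+3m-1]$ has $\lambda_{t+1}\le3(B+1)\omega_m(\bar k)$. The claim follows from $r_{n_0+3m}\le r_{t+1}$.

**(b)** Choose $\kappa$ with $2\beta<\kappa<\min(\nu,1)$. Let $q_t$ be the smaller of $1$ and the least distance between points of $X_t$.

We use Theorem 3.4 of Narcowich et al. (2006). For $s>d/2$, it implies that any $f\in H^s(\mathbb R^d)$ has an interpolant on $X_t$ with $H^s$ norm at most $C\|f\|_{H^s}$ and Fourier transform supported in $\{\|\xi\|\le C/q_t\}$. Here $C$ depends only on $s$ and $d$. For $s=\tau-\beta$, this interpolant has $H^\tau$ norm at most $Cq_t^{-\beta}$, where constants may now depend on $f$. Hence $N_t\le Cq_t^{-\beta}$.

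Suppose that $\inf_th_t>0$. Lemmas 1 and 2(a), with (3), give $\lambda_t\ge c/(1+N_t)$. By (9),
$$\delta_t\ge c(1+N_t)^{-2/\kappa}\ge c_0q_t^\vartheta,\qquad\vartheta=2\beta/\kappa<1.$$
Since $q_{t+1}=\min(q_t,\delta_t)$, induction gives $q_t\ge\min(q_{n_0},c_0^{1/(1-\vartheta)})$ for all $t$. A compact set contains no infinite separated sequence, so this is a contradiction. ∎

### A.4 Proof of Theorem 3

Put $\bar\varepsilon_t=\min(1,t^{\gamma/2-\nu/d})$, which is nonincreasing in $t$. Fix disjoint closed cubes $U,V\subset\mathcal X$, with $U$ avoiding the initial design. Choose $\psi_0,\psi_1\in C_c^\infty(\mathbb R^d)$ with values in $[0,1]$, such that $\psi_0=1$ on $\mathcal X$, $\psi_1=1$ on $U$, and $\psi_1=0$ on $V\cup X_{n_0}$.

For $0<\Delta\le1$, run NRFS on
$$g=-\psi_0+\Delta\psi_1.$$
We have $\|g\|_\theta\le B$ for a constant $B$ independent of $\Delta$ and $\theta$. Along the run, $Y_t^*=-1$, $1\le N_t\le B$ and $A_t\le Bt^{-\gamma/2}$. No constant below depends on $\Delta$.

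*Step 1: the flat region stays attractive.* We claim that
$$\lambda_t\ge cA_t^2\bar\varepsilon_t\qquad(t\ge n_0).\tag{13}$$
If $V$ is not filled by $X_t$, it contains a point with $P_t\ge c$. The first inequality of (8), with $b=2$, then gives (13).

Otherwise subdivide $V$ dyadically, splitting a cube exactly when all its $2^d$ children are filled. This process ends with a tiling by filled cubes, each of which has an unfilled child. A point lies in at most $2^d$ tiles, so there are at most $2^dt$ tiles. The tiles of volume at least $|V|/(2^{d+1}t)$ therefore cover at least half of $V$.

The sum of $|g-\mu_t|_{\tau,Q}^2$ over all tiles $Q$ is at most $C\|g-\mu_t\|_{H^\tau}^2\le CB^2$. Hence one of the large tiles, of side $R\ge ct^{-1/d}$, has $|g-\mu_t|_{\tau,Q}\le CR^{d/2}$.

On this tile $g=Y_t^*$, and $g-\mu_t$ vanishes at the data. Lemma 2(b) gives $|\mu_t-Y_t^*|\le CR^{\nu+d/2}$ there. Its unfilled child contains a point with $P_t\ge cR^\nu$. By Lemma 1,
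$$\lambda_t\ge\frac{cA_t^2R^{2\nu}}{R^{\nu+d/2}+A_tR^\nu}\ge cA_t^2\min\big(R^{\nu-d/2},\,R^\nu/A_t\big).$$
The second entry of the minimum is at least $ct^{\gamma/2-\nu/d}$. The first is at least $1$ if $\nu\le d/2$, and at least $ct^{1/2-\nu/d}$ otherwise. Since $\gamma\le1$, this proves (13).

*Step 2: few queries reach the plateau.* Assume $\Delta\ge\bar\varepsilon_T$. Let $x_{t+1}\in U$ with $t<T$, and put $p=P_t(x_{t+1})$.

If $p\le\Delta/(2B)$, then $\mu_t(x_{t+1})-Y_t^*\ge\Delta/2$, and Lemma 1 gives $\lambda_t\le2A_t^2p^2/\Delta$. With (13), this yields
$$p\ge c\sqrt{\Delta\bar\varepsilon_T}.$$
If $p>\Delta/(2B)$, the same bound holds because $\Delta\ge\bar\varepsilon_T$.

Apply Lemma 2(c) to the subsequence of queries in $U$. It gives
$$\#(X_T\cap U)\le C(\Delta\bar\varepsilon_T)^{-d/(2\nu)}.\tag{14}$$
Divide $U$ into more congruent subcubes than this number. One of them has no query in its interior. So $U$ contains an open ball that avoids $X_T$, with some center $z$ and radius
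$$\rho=c(\Delta\bar\varepsilon_T)^{1/(2\nu)}.$$
Taking $\Delta=1$ proves the fill distance bound in (b).

*Step 3: a hidden well.* Put $f=g-2\Delta\chi_{z,\rho}$. This smooth function agrees with $g$ on $X_T$, so the deterministic algorithm makes the same first $T$ queries on both. The minimum of $f$ is $-1-\Delta$, and therefore $r_T=\Delta$.

If $\nu\le\gamma d/2$, then $\bar\varepsilon_T=1$ for all $T$. Take $\Delta=1$. By (14), the entire infinite run on $g$ visits $U$ finitely often. One ball then serves for every $T$, which proves (a).

If $\nu>\gamma d/2$ and $0<s\le\nu$, take $\Delta=\bar\varepsilon_T^{s/(2\nu-s)}\ge\bar\varepsilon_T$. Then $\rho=c\Delta^{1/s}$. The function $f-Y^*$ vanishes within distance $\rho/2$ of $z$ and is at most $2\Delta$ on $\mathcal X$. Hence
$$f(x)-Y^*\le2\Delta(2/\rho)^s\|x-z\|^s\le C\|x-z\|^s.$$
Also $|f(x_1)|=1$ and $\|f\|_\infty\le2$. So $f\in\mathcal F_s(L)$ for a constant $L$ independent of $T$.

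For $s=1$, the gradient of $f$ is bounded by $C+C\Delta/\rho\le C$. For $s=\nu$, we have $\Delta=\bar\varepsilon_T$, and (4) gives $\|f\|_{H^\tau}\le C+C\Delta\rho^{-\nu}\le C$, so $f\in\mathcal B(L)$. This proves (b). ∎
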